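# Minimax Regret of Federated Non-Stochastic Channel Sensing under General Fusion Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated channel sensing, $M$ devices each sense one of $K$ channels per slot so that a base station can choose a channel for the whole cell. Existing non-stochastic regret bounds score a channel by the average of its local readings, whereas radio systems often use votes, percentiles or the worst-served users. This paper determines the minimax regret, within a factor $O(\log^{3/2}K)$, for every known fusion rule that treats the devices symmetrically. For finite-valued readings and a horizon $T\ge K$, it is $D\sqrt T+\sqrt{VKT/M}$. Here $D$ is the range of the rule, $V=\max_n(n+1)e_n^2$, and $e_n$ is the least worst-case root-mean-square error with which the rule can be estimated from one poll of $n$ random devices. The upper bound holds against adaptive environments, and the lower bound holds for i.i.d. ones. For unrestricted readings, it follows that a federation is worth one device under any threshold vote or percentile, and $w$ devices when the score is the mean of the $w$ worst readings, up to the same factor. For rules without symmetry, we characterize the regret within $O(\sqrt{\log K})$ by a single-channel bias–variance problem.**

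***Index Terms*—Federated Bandits, Cooperative Spectrum Sensing, Fusion Rules, Minimax Regret.**

## I. Introduction

A base station (BS) cannot tell from its own position how good a channel is across its cell. Federated bandits address this by letting devices at different locations sense on its behalf [2]. Khawam et al. [1] take this approach to non-stochastic rewards with the F-EXP3 algorithm. Their simulations show a benefit from cooperation, but their regret bound does not improve with the number of devices. This leaves the question of how much a federation of $M$ devices is worth.

The answer is essentially known when a channel is scored by the average of its local rewards. The regret is then $\sqrt{(1+K/M)T}$ up to logarithms. Seldin et al. [3] prove this for identical devices. Yi and Vojnović [4] study heterogeneous devices on a network, and Qiu, Zhang and Cesa-Bianchi [5] obtain near-optimal bounds there. These results rest on linearity: one random device gives an unbiased estimate of the score.

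Cooperative sensing, however, commonly combines readings through nonlinear *fusion rules* [6], [7]. A channel may count as free only if every device, or a majority, finds it free. Service quality is often judged by a low percentile or by the worst-served users. For such rules, spreading the devices over many channels gives biased estimates, while concentrating them on one channel gives up parallel exploration. To our knowledge, the minimax regret for such rules was not known.

In this paper, we show that the sequential, adversarial problem is governed by a one-shot statistical quantity: the error of estimating the rule from a poll of the devices. Throughout, the rule is known, the readings are finite-valued, and a central server receives them.

- For every rule, the minimax regret equals the value of a single-channel bias–variance problem, within $O(\sqrt{\log K})$ (Theorem 3.1).
- For every symmetric rule and $MT\ge K$, this value is determined by the polling errors, within a further $O(\log K)$ (Theorem 3.2). One way of grouping the devices serves all these rules.
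- Up to logarithms, a polling formula also holds for arbitrary rules if each device can sense about $2\log_2M$ channels per slot. With one channel per slot, that formula can fail by a polynomial factor (Proposition 4.4).
- For $T\ge K$, we evaluate the formula for all counting rules, all weighted averages of order statistics, and the worst-device rule on spatially Lipschitz fields (Section IV).

Several ideas come from earlier work. Separating sensing from transmission follows [8]. The duality between estimators and two-point lower bounds goes back to Donoho and Liu [9], and we use it in a form close to [10]. General saddle-point descriptions of adversarial regret appear in [11], [12]. Theorem 3.1 is in their spirit, but involves only one channel. Our estimator is a randomized multilevel Monte Carlo estimator [13], [14], a technique applied to tail means in [15]. Our weight update adapts EXP3.P [16]. Combining minimax duality with amplification by repetition, as our lower bound does, parallels the work of Ben-David and Blais on query complexity [17].

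Section II gives the model. Section III presents the algorithm and the two theorems, and Section IV applies them to standard rules. Section V concludes. All proofs are in the Appendix.

## II. Network Model and Problem Formulation

There are $M$ devices and $K\ge2$ channels. A reading belongs to a finite set $Y$, such as the set of quantized values of the interference-based reward in [1]. No bound depends on $|Y|$.

The *profile* of a channel is the vector $x\in Y^M$ of readings that the devices would obtain on it. Profiles lie in a known nonempty set $X\subseteq Y^M$, which may encode physical constraints. A *fusion rule* is a known function $f:X\to[0,1]$, with range $D=\max f-\min f$. The rule is *symmetric* if $X$ and $f$ are invariant under permutations of the devices.

Each device can sense at most $B$ channels per slot, and **$B=1$ unless stated otherwise**. A *schedule* is a list $(A_1,\dots,A_K)$ of possibly empty sets of devices in which each device appears at most $B$ times. Slot $t=1,\dots,T$ proceeds as follows.

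1. The environment chooses profiles $x_{t,1},\dots,x_{t,K}\in X$. It may use everything that happened in earlier slots.
2. Without seeing them, the server chooses an operating channel $a_t$ and a schedule.
3. For each $k$, the server learns the restriction of $x_{t,k}$ to the $k$-th set of the schedule. It learns nothing else.

The regret is

$$R_T=\mathbb E\Big[\max_k\sum_{t=1}^Tf(x_{t,k})-\sum_{t=1}^Tf(x_{t,a_t})\Big].\tag{1}$$

The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of (1) over environments.

A *poll* is a random pair $(A,\phi)$, drawn independently of the profile, where $A$ is a set of devices and $\phi:Y^A\to\mathbb R$. Its error is

$$\max_{x\in X}\Big(\mathbb E\big(\phi(x|_A)-f(x)\big)^2\Big)^{1/2}.$$

For $0\le n\le M$ we define two minimal errors:

- $e_n$ is the least error when $A$ is a uniformly random set of $n$ devices.
- $e_n^*$ is the least error when $A$ has any law with $\Pr(m\in A)\le n/M$ for every device $m$.

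By conditioning on $A$ and clipping, we may take $\phi$ to be determined by $A$ and to have values in $[\min f,\max f]$. Both minima are then attained by compactness. Both sequences are nonincreasing, and

$$e_n^*\le e_n,\qquad e_0=e_0^*=D/2,\qquad e_M=0.$$

With $N=\min\{M,\lceil MT/K\rceil\}$, put

$$V=\max_{0\le n<N}(n+1)e_n^2,\qquad V^*=\max_{0\le n<N}(n+1)(e_n^*)^2.\tag{2}$$

For $T\ge K$ we have $N=M$, so $V$ and $V^*$ depend only on the rule.

## III. Federating a General Fusion Rule

### A. Sensing Designs and the Learning Algorithm

A *design* is a random list $(A_i,\phi_i)_{i=1}^K$ with finitely many possible values, where $(A_i)$ is a schedule and $\phi_i:Y^{A_i}\to\mathbb R$. We call $A_i$ a group and $\phi_i$ its report. Let $(A,\phi)$ be a uniformly chosen member of the list, and let $\mu(x)=\mathbb E\,\phi(x|_A)$. The bias and second moment of the design are

$$b=\min_{\kappa\in\mathbb R}\max_{x\in X}|\mu(x)+\kappa-f(x)|,\qquad \sigma^2=\max_{x\in X}\mathbb E\,\phi(x|_A)^2 .$$

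Define

$$\varepsilon=\inf_{\text{designs}}\Big(b+\frac{\sigma}{\sqrt T}\Big).\tag{3}$$

Algorithm 1 turns any design into a learner. In F-EXP3 each device draws its own channel, whereas here each group draws one. We write $\operatorname{clip}$ for the projection onto $[-1,1]$.

**Algorithm 1: exponential weights over groups**

**Input:** a design with $\sigma>0$. Set $s=\sqrt{\log K/(32T)}$, $\eta=s/\sigma$, $\gamma=16s^2$, and $\omega_k=1$ for all $k$.

In each slot $t$:

1. Set $p_k=(1-\gamma)\,\omega_k/\sum_j\omega_j+\gamma/K$, and draw $a_t\sim p$.
2. Draw $(A_i,\phi_i)_{i\le K}$ from the design.
3. Draw $k_1,\dots,k_K\sim p$ independently. The devices of $A_i$ sense channel $k_i$.
4. For every channel $k$, compute
$$\hat r_k=\frac1{Kp_k}\sum_{i:\,k_i=k}\phi_i(x_{t,k}|_{A_i}),\qquad \beta_k=2s^2\Big(1+\frac1{Kp_k}\Big).$$
5. Update $\omega_k\leftarrow\omega_k\exp\big(\operatorname{clip}(\eta\hat r_k)+\beta_k\big)$.

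If $\sigma=0$ or $T<\log K$, the server may play arbitrarily.

**Theorem 3.1.** For every fusion rule and all $M,B,T\ge1$ and $K\ge2$, Algorithm 1 satisfies

$$R_T\le 2bT+18\sigma\sqrt{T\log K}.\tag{4}$$

Moreover,

$$\frac{\varepsilon T}{32}\le R_T^*\le18\sqrt{\log K}\;\varepsilon T.\tag{5}$$

The lower bound holds even when profiles are independent across channels and i.i.d. over time.

### B. The Multilevel Design

Small groups can cover many channels, but they are biased. Algorithm 2 corrects the bias by sometimes forming larger groups. A larger group reports only the difference between its own estimate and that of a subgroup. Few large groups fit into one slot, but this is offset when their differences are small.

Let $n_0=\lceil M/K\rceil$ and $n_l=\min\{2^ln_0,N\}$. Let $L\le\lceil\log_2K\rceil$ be the first index with $n_L=N$. Let $\phi^l$ be an optimal estimator for a uniform poll of size $n_l$, with values in $[\min f,\max f]$.

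**Algorithm 2: one draw from the multilevel design**

1. Draw a level $l$ with probabilities $\pi_0=1/2$ and $\pi_1=\dots=\pi_L=1/(2L)$. If $L=0$, take $\pi_0=1$.
2. Order the devices uniformly at random and cut off $j_l=\lfloor M/n_l\rfloor\le K$ consecutive groups of size $n_l$.
3. For each such group $A$, set
$$Z=\begin{cases}\phi^0(x|_A)-\min f,&l=0,\\ \phi^l(x|_A)-\phi^{l-1}(x|_{A'}),&l\ge1,\end{cases}$$
where $A'$ consists of the first $n_{l-1}$ members of $A$.
4. Each of these groups reports $KZ/(j_l\pi_l)$. The other $K-j_l$ groups are empty and report $0$.

The grouping does not depend on $f$. The following is the main result.

**Theorem 3.2.** There are absolute constants $c,C>0$ such that the following hold whenever $K\ge2$ and $MT\ge K$.

(a) For $B=1$ and every symmetric rule,

$$c\Big(D\sqrt T+\sqrt{\frac{VKT}{M}}\Big)\le R_T^*\le C\sqrt{\log K}\,\Big(D\sqrt T+\log K\sqrt{\frac{VKT}{M}}\Big).\tag{6}$$

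Algorithms 1 and 2 attain the upper bound.

(b) For $B=1$ and an arbitrary rule, the upper bound in (6) holds as written. The lower bound holds with $V^*$ in place of $V$.

(c) For $B=2\lceil\log_2(2M)\rceil$ and an arbitrary rule, the upper bound holds with $V^*$ in place of $V$. The lower bound holds with $V^*/B$ in place of $V$.

For a symmetric rule of range 1, the regret is therefore that of averaging with about $M/V$ devices. We say that the federation is *worth* $M/V$ devices, ignoring constants and powers of $\log K$. In particular, for $T\ge K\ge M$, the full speed-up is available, up to logarithms, if and only if polls estimate the rule at the rate $n^{-1/2}$, up to logarithms.

## IV. Results for Standard Fusion Rules

Throughout this section, $T\ge K$.

Let $\{0,1\}\subseteq Y\subset[0,1]$ and $X=Y^M$. For any $g:\{0,\dots,M\}\to[0,1]$, consider

$$f(x)=\int_0^1g\big(\#\{m:x_m>u\}\big)\,du.\tag{7}$$

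For one-bit readings, (7) covers every symmetric rule on $\{0,1\}^M$. For general readings, it includes every weighted average of order statistics. Define

$$\theta(a)=\sqrt a-\sqrt{M-a},\qquad J=\max\big\{|g(a)-g(a')|:|\theta(a)-\theta(a')|\le2\big\}.$$

Roughly, $J$ is the largest change of $g$ over a few standard deviations of a binomial count.

**Corollary 4.1.** For the rule (7), $MJ^2/512\le V\le50MJ^2$. Hence $R_T^*$ equals $D\sqrt T+J\sqrt{KT}$ within a factor $O(\log^{3/2}K)$.

The federation is thus worth $J^{-2}$ devices for each of the following rules.

| Fusion rule | Worth of $M$ devices |
|---|---|
| OR, AND, majority, any threshold vote | $1$ |
| Minimum, median, any percentile | $1$ |
| Mean of the $w$ central readings ($M-w$ even) | $\max\{1,w^2/M\}$ |
| Mean of the $w$ worst readings | $w$ |
| Mean of all readings | $M$ |

For example, the fifth percentile and the mean of the worst five percent are both cell-edge criteria. In the worst case, the first gains essentially nothing from federation, while the second gains linearly in $M$.

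More generally, symmetry and bounded influence suffice for a linear gain. No differentiability or convexity is needed.

**Corollary 4.2.** Let $Y\subset[0,1]$ and $X=Y^M$. Suppose that $f$ is symmetric and that $|f(x)-f(x')|\le\frac\Lambda M\sum_m|x_m-x_m'|$ for all $x,x'$. Then $V\le5\Lambda^2$, and

$$R_T^*=O\Big(\log^{3/2}K\,\big(\sqrt T+\Lambda\sqrt{KT/M}\big)\Big).$$

Geographical regularity can restore the gain for a rule that otherwise has none. Place the devices on the grid $\{1,\dots,G\}^d$, where $G\ge2$ and $M=G^d$. Let $Y=\{0,1/G,\dots,1\}$, and let $X$ consist of the profiles with $|x_m-x_{m'}|\le\|m-m'\|_\infty/G$ for all devices $m,m'$.

**Corollary 4.3.** For $f(x)=\min_mx_m$ on this set $X$, the regret $R_T^*$ equals

$$\sqrt T+\sqrt{KT}\,M^{-\min\{1/2,\,1/d\}}$$

within a factor $O(\log^{3/2}K)$.

For the worst-device rule on Lipschitz fields, the federation is therefore worth $M$ devices in the plane and $M^{2/3}$ in three dimensions.

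Finally, part (c) of Theorem 3.2 is false for $B=1$. Let the devices be the edges of the complete graph on an even number $v\ge4$ of vertices, and let $X=\{0,1\}^M$. Let $f(x)$ be the fraction of vertices that have odd degree in the graph $\{m:x_m=1\}$.

**Proposition 4.4.** This rule has $V^*=O(\sqrt M)$. With $B=1$, its regret satisfies $R_T^*\ge\sqrt{KT}/64$. With $B=2$, it satisfies $R_T^*\le18\sqrt{(1+K/v)T\log K}$.

Here a second radio per device raises the worth of the federation from one device to at least order $\sqrt M$.

## V. Conclusion

For every known symmetric fusion rule, the gain from federated non-stochastic sensing is determined, up to powers of $\log K$, by how accurately one poll estimates the rule. Groups of geometrically increasing sizes attain this gain, and adaptive environments are essentially no harder than i.i.d. ones.

The analysis counts regret only. It gives no privacy or communication guarantee. Optimal poll estimators may also be expensive to compute for a general rule, although those used for Section IV are explicit. The exact power of $\log K$ remains open, as does a polling formula for rewards that depend on hidden states which even all $M$ readings do not determine.

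## VI. Appendix

### A. Upper Bound in Theorem 3.1

Since $|\mu|\le\sigma$, we have $D\le2b+2\sigma$. If $\sigma=0$ or $T<\log K$, then (4) follows from $R_T\le DT$. Assume otherwise, so that $s^2\le1/32$ and $\gamma\le1/2$.

Fix a slot and condition on the past and on the current profiles. Write $\mu_k=\mu(x_{t,k})$, so that $\mathbb E\hat r_k=\mu_k$. Given the draw from the design, the $K$ summands of $\hat r_k$ are independent. Hence

$$\mathbb E\hat r_k^2\le\mathbb E\Big[\Big(\frac1K\sum_i\phi_i\Big)^2+\frac1{K^2p_k}\sum_i\phi_i^2\Big]\le\sigma^2\Big(1+\frac1{Kp_k}\Big),$$

where the reports are evaluated on $x_{t,k}$. Thus $u=\eta\hat r_k$ satisfies $\mathbb Eu^2\le\beta_k/2$.

We use $e^y\le1+y+y^2$ for $y\le1$, and $|u-\operatorname{clip}u|\le u^2/4$. These give $e^{\pm\operatorname{clip}u}\le1\pm u+\frac54u^2$. With $z_k=\operatorname{clip}u+\beta_k$, it follows that

$$\mathbb E\,e^{\eta\mu_k-z_k}\le1,\qquad \mathbb E\,e^{z_k}\le e^{\eta\mu_k+2\beta_k}.\tag{8}$$

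Since $Kp_k\ge\gamma$, we have $2s^2\le\beta_k\le4s^2/\gamma=1/4$. Also $|\eta\mu_k|\le s$. So $y=\eta\mu_k+2\beta_k$ satisfies $y\le1$ and $y^2\le2s^2+8\beta_k^2\le3\beta_k$. Therefore

$$\mathbb E\,e^{z_k}\le1+\eta\mu_k+5\beta_k .$$

Let $W_t=\sum_k\omega_k$ and $q_k=\omega_k/W_t$. As $q_k\le2p_k$, we have $\sum_kq_k\beta_k\le6s^2$, and so

$$\mathbb E\log\frac{W_{t+1}}{W_t}\le\eta\langle q,\mu\rangle+30s^2\le\eta\langle p,\mu\rangle+2\gamma s+30s^2\le\eta\langle p,\mu\rangle+36s^2.\tag{9}$$

Now restore the time index and take unconditional expectations. By (8), $\exp\sum_t(\eta\mu_{t,k}-z_{t,k})$ has mean at most 1 for each $k$. Jensen's inequality gives

$$\mathbb E\max_k\sum_t(\eta\mu_{t,k}-z_{t,k})\le\log K.$$

Moreover, $\max_k\sum_tz_{t,k}\le\log W_{T+1}$ and $W_1=K$. Summing (9) yields

$$\mathbb E\Big[\max_k\sum_t\mu_{t,k}-\sum_t\langle p_t,\mu_t\rangle\Big]\le\sigma\Big(\frac{2\log K}s+36sT\Big)\le18\sigma\sqrt{T\log K}.$$

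Replacing $\mu+\kappa$ by $f$ costs at most $2bT$. This proves (4). Taking the infimum over designs proves the upper bound in (5). ∎

### B. Lower Bound in Theorem 3.1

Assume $\varepsilon>0$. For a signed measure $h$ on $X$, let $h_A$ be its marginal on $Y^A$.

*Step 1: duality.* Let $\mathcal N$ be the convex hull of the laws $\frac1K\sum_i\delta_{A_i}$ over all schedules. Let $\mathcal N^\circ$ consist of those laws in $\mathcal N$ that give positive mass to every set of devices. It is convex and dense in $\mathcal N$.

Any $\nu\in\mathcal N^\circ$ and any functions $\psi_A:Y^A\to\mathbb R$ define a design: draw a random schedule that realizes $\nu$, and let group $A$ report $\psi_A/\nu(A)$. For this design,

$$\mu(x)=\sum_A\psi_A(x|_A),\qquad\sigma^2=\max_x\sum_A\frac{\psi_A(x|_A)^2}{\nu(A)} .$$

Let $h$ range over the signed measures with total mass $0$ and $\|h\|_1\le1$, so that $b=\max_h\langle h,f-\mu\rangle$. Let $P$ range over the probability laws on $X$. With $\lambda=2/(\varepsilon T)$, put

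$$\mathcal L=\langle h,f\rangle-\sum_{A,y}h_A(y)\psi_A(y)+\lambda\sum_{A,y}\frac{P_A(y)\psi_A(y)^2}{\nu(A)}.$$

By (3), every design has $b\ge\varepsilon/2$ or $\sigma^2\ge\varepsilon^2T/4$. Hence

$$\max_{h,P}\mathcal L=b+\lambda\sigma^2\ge\varepsilon/2.$$

The function $\mathcal L$ is continuous, jointly convex in $(\nu,\psi)$, and linear in $(h,P)$. The pair $(h,P)$ ranges over a compact convex set. By Sion's minimax theorem [18], some $(h,P)$ satisfies $\mathcal L\ge\varepsilon/2$ for all $(\nu,\psi)$.

In particular $h_A(y)=0$ whenever $P_A(y)=0$, since otherwise $\mathcal L$ would be unbounded below. With $0/0=0$, define

$$\chi(A)=\sum_y\frac{h_A(y)^2}{P_A(y)},\qquad I=\max_{\text{schedules}}\frac1K\sum_i\chi(A_i).$$

Minimizing $\mathcal L$ over $\psi$ and then over $\nu$ gives

$$\langle h,f\rangle\ge\frac\varepsilon2+\frac I{4\lambda}=\frac\varepsilon2\Big(1+\frac{TI}4\Big)\ge\frac\varepsilon2\max\{1,\sqrt{TI}\}.$$

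Divide $h$ by $\max\{1,\sqrt{TI}\}$ and keep the same notation. Then

$$\langle h,f\rangle\ge\frac\varepsilon2,\qquad\sum_i\chi(A_i)\le\frac KT\quad\text{for every schedule.}\tag{10}$$

*Step 2: hard environments.* Put

$$P^0=\Big(1-\frac{\|h\|_1}2\Big)P+\frac{|h|}2,\qquad P^1=P^0+\frac h4.$$

Both are probability laws, and $P^1\ge P/2$. The mean of $f$ under $P^1$ exceeds its mean under $P^0$ by at least $\varepsilon/8$. Since relative entropy is at most the chi-square divergence,

$$\mathrm{KL}(P_A^0\,\|\,P_A^1)\le\chi(A)/8.$$

In environment $0$, all profiles are independent with law $P^0$. In environment $k\ge1$, channel $k$ uses $P^1$ instead. Fix an algorithm, and let $\mathbb P_k$ be the law of its history in environment $k$. If $A_{t,k}$ is the set that senses channel $k$ in slot $t$, the chain rule and (10) give

$$\sum_{k=1}^K\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\le\frac18\sum_t\mathbb E_0\sum_k\chi(A_{t,k})\le\frac K8.$$

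By Pinsker's and Jensen's inequalities, the average over $k$ of $\mathrm{TV}(\mathbb P_0,\mathbb P_k)$ is at most $1/4$. If $T_k$ counts the slots with $a_t=k$, then

$$\frac1K\sum_k\mathbb E_kT_k\le\frac TK+\frac T4\le\frac{3T}4.$$

In environment $k$ the regret is at least $(\varepsilon/8)(T-\mathbb E_kT_k)$. For some $k$, this is at least $\varepsilon T/32$. ∎

### C. Upper Bounds in Theorem 3.2

*Parts (a) and (b).* Let $Z_l$ denote the statistic of one group at level $l$ of Algorithm 2. The sets $A$ and $A'$ are uniform of their respective sizes, so the means telescope:

$$\mu(x)=\sum_{l=0}^L\mathbb EZ_l=\mathbb E\phi^L-\min f.$$

Thus $b\le e_N$. If $N=M$, this is zero. Otherwise $N\ge MT/K$, and

$$b^2\le e_{N-1}^2\le\frac VN\le\frac{VK}{MT}.\tag{11}$$

Since $j_l\ge M/(2n_l)$, for every profile we have

$$\mathbb E\phi^2=\sum_l\frac{K\,\mathbb EZ_l^2}{j_l\pi_l}\le\frac{2K}M\sum_l\frac{n_l\,\mathbb EZ_l^2}{\pi_l}.$$

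At level $0$ we use $|Z_0|\le D$, $n_0\le M/K+1$ and $D^2\le4V$. At level $l\ge1$ we have $\mathbb EZ_l^2\le4e_{n_{l-1}}^2$, $n_l\le2n_{l-1}$ and $n_{l-1}<N$, so $n_l\,\mathbb EZ_l^2\le8V$. Therefore

$$\sigma^2\le4D^2+(16+32L^2)\frac{VK}M.\tag{12}$$

Substituting (11) and (12) in (4) proves the upper bound. Symmetry was not used.

*Part (c).* For each level $l$, take $j_l$ independent copies of a poll that attains $e_{n_l}^*$ and has values in $[\min f,\max f]$. A given device lies in at least $i$ of them with probability at most

$$\binom{j_l}i\Big(\frac{n_l}M\Big)^i\le\frac1{i!}\le2^{1-i}.$$

Take $i=B/2+1$. By a union bound, with probability at least $1/2$ every device lies in at most $B/2$ of the polls. Condition on this event and call the resulting family a level-$l$ *batch*. Its members are identically distributed, and each has error at most $\sqrt2\,e_{n_l}^*$.

Modify Algorithm 2 as follows. At level $0$, the groups are the polls of a level-$0$ batch. At level $l\ge1$, draw independent batches of levels $l$ and $l-1$. For $i\le j_l$, group $i$ is the union of the $i$-th polls of the two batches, and $Z$ is the level-$l$ estimate minus the level-$(l-1)$ estimate.

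Each device lies in at most $B$ groups, and the means still telescope. So (11) and (12) hold with $2V^*$ in place of $V$. ∎

### D. Lower Bounds in Theorem 3.2

We show that every good design yields good polls. Fix $B$ and a design with parameters $b,\sigma,\kappa$. Put $\delta=b+\sigma/\sqrt T$. A uniformly chosen member $(A,\phi)$ of the design satisfies $\Pr(m\in A)\le B/K$ for every device $m$.

Let $1\le n<N$ and $\tau=nK/(BM)$. Draw a Poisson number, with mean $\tau$, of independent copies of $(A,\phi)$. Poll the union of their sets, and output $\kappa$ plus $1/\tau$ times the sum of their reports.

Each device is polled with probability at most $\tau B/K=n/M$. On profile $x$, the output has mean $\kappa+\mu(x)$ and variance at most $\sigma^2/\tau$. Hence

$$(e_n^*)^2\le b^2+\frac{\sigma^2BM}{nK}.\tag{13}$$

Since $n+1\le2n$ and $n<MT/K$, this gives $(n+1)(e_n^*)^2\le2BMT\delta^2/K$.

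For $n=0$, note that an empty group reports the same value on all profiles, and that $\Pr(A\ne\emptyset)\le BM/K$. Compare a maximizer and a minimizer of $f$. By the Cauchy–Schwarz inequality,

$$e_0^*=D/2\le b+\sigma\min\{1,\sqrt{BM/K}\}.$$

As $BMT\ge K$, this implies $(e_0^*)^2\le BMT\delta^2/K$. It also implies $D\sqrt T\le2T\delta$. Taking the infimum over designs and using (5), we obtain

$$D\sqrt T+\sqrt{\frac{V^*KT}{BM}}\le4\varepsilon T\le128R_T^*.$$

This proves the lower bounds in (b) and (c).

For (a), it remains to show that $V\le4V^*$ for symmetric rules. The terms of (2) with index $0$ agree. Let $1\le n<N$ and $n'=\lfloor(n+1)/2\rfloor$, and take a poll $(A,\phi)$ that attains $e_{n'}^*$.

Since $\mathbb E|A|\le n'$, the event $|A|\le2n'-1$ has probability at least $1/2$. Conditioning on it at most doubles the squared error on every profile, and it ensures $|A|\le n$.

Given a uniform set $U$ of $n$ devices, draw this conditioned poll and a uniformly random injection $\iota:A\to U$. Output $\phi(x\circ\iota)$. The output has the law of the conditioned poll's estimate on a uniformly permuted copy of $x$. By symmetry, that copy lies in $X$ and has the same value of $f$. Thus $e_n^2\le2(e_{n'}^*)^2$. Since $n+1\le2(n'+1)$ and $n'<N$, the claim follows. ∎

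### E. Proofs for Section IV

We use the standard two-point bound. Suppose that $f$ is constant on the support of each of two priors, with values differing by $\Delta$. If the two laws of the poll data are within total variation $1/2$, then the squared error of the poll is at least $\Delta^2/8$. Indeed, the two squared losses of any estimate sum to at least $\Delta^2/2$, and the two laws share mass at least $1/2$.

**Proof of Corollary 4.1.** The function $\theta$ is increasing, and its consecutive values differ by at most 2. Walk from $a$ to $a'$ through integers, each time going as far as a change of at most 2 in $\theta$ allows. Any two successive steps together change $\theta$ by more than 2. Therefore

$$|g(a)-g(a')|\le J\big(1+|\theta(a)-\theta(a')|\big).\tag{14}$$

*Upper bound.* Let $n\ge1$ and fix $u$. Let $a$ be the number of readings above $u$, and let $S$ be the number of those that fall in a uniform poll of size $n$. The variable $Z=MS/n$ has mean $a$ and variance at most $a(M-a)/n$. Hence

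$$\mathbb E(\sqrt Z-\sqrt a)^2\le\frac Mn,\qquad\mathbb E(\sqrt{M-Z}-\sqrt{M-a})^2\le\frac Mn.$$

Let $\hat a_u$ be an integer nearest to $Z$. Rounding changes each square root by less than 1. By (14), the root-mean-square error of $g(\hat a_u)$ is at most

$$J\big(3+2\sqrt{M/n}\big)\le5J\sqrt{M/n}.$$

By Minkowski's inequality, the same bound holds for the estimator $\int_0^1g(\hat a_u)\,du$ of $f(x)$. Also, (14) gives $e_0=D/2\le\frac32J\sqrt M$. Thus $V\le50MJ^2$.

*Lower bound.* Let $n=\lfloor M/64\rfloor$. Let $H_{M,a}$ be the law of the number of ones in $n$ draws without replacement from $M$ bits, of which $a$ are ones. For $0\le a<M$, the likelihood ratio of $H_{M-1,a}$ with respect to $H_{M,a+1}$ at $S$ is

$$\frac{a+1-S}{a+1}\cdot\frac M{M-n}.$$

Its variance under $H_{M,a+1}$ is at most $4n/(M(a+1))$. Consequently,

$$\mathrm{TV}(H_{M-1,a},H_{M,a+1})\le\sqrt{\frac n{M(a+1)}}\le2\sqrt{\frac nM}\big(\sqrt{a+1}-\sqrt a\big).$$

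Exchanging zeros and ones gives

$$\mathrm{TV}(H_{M-1,a},H_{M,a})\le2\sqrt{\frac nM}\big(\sqrt{M-a}-\sqrt{M-a-1}\big).$$

By the triangle inequality,

$$\mathrm{TV}(H_{M,a},H_{M,a'})\le2\sqrt{n/M}\,|\theta(a)-\theta(a')|.$$

Take $a,a'$ that attain $J$, so that this distance is at most $1/2$. Use the uniform priors on binary profiles with $a$ and $a'$ ones. Under these priors the number of ones in the poll is a sufficient statistic. Hence $e_n^2\ge J^2/8$ and $V\ge MJ^2/512$. Theorem 3.2(a) completes the proof.

*The table.* Votes and percentiles correspond to a step function $g$, so $J=1$.

For the $w$ worst readings, $g(a)=1-\min\{M-a,w\}/w$. A change of at most 2 in $\sqrt{M-a}$ changes $g$ by at most $4/\sqrt w$. Applying (14) to $M-w$ and $M$ gives $J\ge1/(3\sqrt w)$. The case $w=M$ is the mean.

For the $w$ central readings, $g$ rises linearly from 0 to 1 between $(M-w)/2$ and $(M+w)/2$. Since $\theta(a+1)-\theta(a)\ge1/\sqrt M$, we have $J\le\min\{1,2\sqrt M/w\}$. Applying (14) to the two endpoints gives $J\ge1/(1+2w/\sqrt M)$. ∎

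**Proof of Corollary 4.2.** Let $F$ be the empirical distribution function of all readings, and let $F_n$ be that of a uniform poll of size $n\ge1$. Choose $\hat x\in Y^M$ with empirical distribution function $\hat F=\lfloor MF_n\rfloor/M$. Sorting both vectors gives

$$|f(\hat x)-f(x)|\le\Lambda\int_0^1|\hat F-F|\le\frac\Lambda M+\Lambda\int_0^1|F_n-F|.$$

Each $F_n(u)$ is unbiased with variance at most $1/(4n)$. Thus $e_n\le3\Lambda/(2\sqrt n)$. Together with $e_0\le\Lambda/2$, this gives $V\le5\Lambda^2$. Now apply (6). ∎

**Proof of Corollary 4.3.** Here $D=1$. Estimate $f$ by the least polled reading. For $0\le u<1$, at least $u^dM$ devices lie within distance $uG$ of a minimizer. So the error of a uniform poll of size $n\ge1$ exceeds $u$ with probability at most $e^{-nu^d}$. Hence

$$e_n^2\le\int_0^\infty2u\,e^{-nu^d}\,du\le2n^{-2/d},$$

and $V\le4\max\{1,M^{1-2/d}\}$.

Conversely, $V^*\ge(e_0^*)^2=1/4$. Compare the all-ones profile with the profile in which one fixed reading is lowered by $1/G$. A poll that is admissible for $e^*_{\lfloor M/2\rfloor}$ misses that device with probability at least $1/2$. The two-point bound gives $V^*\ge M^{1-2/d}/16$. Now apply Theorem 3.2(b). ∎

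**Proof of Proposition 4.4.** First let $B=2$. Choose $j=\min\{v,K\}$ distinct vertices uniformly at random, and use their stars as groups. Each star reports $K/j$ times the parity of its readings, and the remaining groups report 0. This design has $b=0$ and $\sigma^2\le K/j\le1+K/v$, so (4) gives the stated upper bound.

The polling errors depend on neither $B$ nor $K$. Applying (13) to this design with $K=v$ gives $(e_n^*)^2\le2M/(nv)$ for $1\le n<M$. Thus $V^*\le4M/v=O(\sqrt M)$.

Now let $B=1$. Let $U_0$ and $U_1$ be the uniform laws on the graphs whose degrees are all even and all odd, respectively. Then $f=0$ under $U_0$ and $f=1$ under $U_1$. Call an edge set $A$ *separating* if its removal disconnects the complete graph.

If $A$ is not separating, pair up the vertices and join each pair by a path that avoids $A$. Adding these paths modulo 2 maps $U_0$ to $U_1$ and changes no reading in $A$. So the two laws have the same marginal on $A$.

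A separating set contains a spanning complete bipartite graph, which is connected. No set disjoint from it can therefore be separating. Hence, in any design, a uniformly chosen group is separating with probability at most $1/K$. The Cauchy–Schwarz inequality gives

$$1\le2b+\big|\mathbb E_{U_1}\mu-\mathbb E_{U_0}\mu\big|\le2b+\frac{2\sigma}{\sqrt K}.$$

Since $T\ge K$, it follows that $\varepsilon\ge\frac12\sqrt{K/T}$. By (5), $R_T^*\ge\sqrt{KT}/64$. ∎
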